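\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The recovery of extremal neural networks from their knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

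\begin{abstract}
A rectified linear unit network with one input and $n_i$ neurons in hidden layer $i = 1, \dots, l$ has at most $(n_1+1)\cdots(n_l+1)-1$ knots.
We ask how much of a network that meets this bound can be recovered from the locations of its knots, without any function values or slopes.
For almost every such network, no network with fewer hidden weights has these knots, and the knots determine the depth and widths among equally small networks that meet the bound.
When $l \ge 3$, they also determine every hidden weight and bias, up to unavoidable symmetries.
A number of knots linear in the depth is enough for this.
When $l = 2$, recovery can fail, and we count the alternatives exactly.
We also obtain open sets of identifiable $\R \to \R^p$ networks of every depth, a case that is out of reach of the geometric methods used for multidimensional inputs.
\end{abstract}

\section{Introduction}

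Deep neural networks can describe complicated functions with few parameters.
With rectified linear units, the function is a linear spline, whose number of pieces can grow exponentially with the depth while the number of parameters grows linearly \citep{Montufar14}.
For a scalar input, the exact limit is known.
\citet{Chen16} showed that an $\R \to \R^p$ network with hidden widths $n_1, \dots, n_l$ has at most
\begin{equation}
\label{eq:bound}
\sum_{i=1}^l n_i \prod_{j=i+1}^l (n_j+1) = \prod_{i=1}^l (n_i+1) - 1
\end{equation}
knots.
The bound is attained for $l=1$, and for $l \ge 2$ it is attained exactly when $n_1, \dots, n_{l-1} \ge 3$ and $n_l \ge 2$ \citep[see also][]{Serra18}.
We call a network \emph{extremal} if it attains the bound.

The knots of a deep extremal network far outnumber its parameters, so they cannot be placed freely.
This suggests an inverse problem.
Suppose that we are shown only the knots, as an unlabeled finite subset of the line.
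Can we tell which network produced them?
There is little hope for a random network, which has about one knot per neuron on average \citep{Kogan25}.
We will see that for extremal networks, the answer is almost always yes once there are three hidden layers.

Earlier studies of identifiability assume that the function itself is known.
\citet{Fefferman94} recovered generic sigmoidal networks from the complex singularities of their outputs.
For rectified linear units, \citet{Phuong20}, \citet{Rolnick20}, and \citet{Grigsby23} used the boundaries between linear regions, and \citet{Grillo26} found an open set of identifiable networks whenever the input and all hidden layers have width at least two.
These works sort neurons into layers by examining how their zero sets meet and bend.
With a scalar input, the zero sets are finite and generically disjoint, so that information is absent.
The closest scalar-input work that we know is by \citet{Plonka22}, whose networks also feed the input to every layer.
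For up to three hidden layers, they prescribe as many knots as there are normalized hidden parameters, and deduce that these parameters are independent.
Our results concern uniqueness, and they hold at arbitrary depth.

A few terms are needed to state them.
The \emph{size} of a network is the number of nonzero weights entering its hidden neurons.
For an extremal network, it equals
\begin{equation}
\label{eq:size}
d := n_1 + n_1 n_2 + \dots + n_{l-1} n_l.
\end{equation}
A network is \emph{generic} if its weights and biases are algebraically independent over $\Q$.
The extremal networks form an open set, and almost all of them are generic.
Two networks have the \emph{same hidden layers} if their hidden parameters agree after reordering and positively rescaling neurons, and changing the signs of some neurons in the last hidden layer.
In each theorem below, the competing networks are not assumed to be generic.

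\begin{theorem}
\label{thm:widths}
Let $X$ be the set of knots of a generic extremal network of size $d$.
Every network whose knots include $X$ has size at least $d$.
Every extremal network of size $d$ with knot set $X$ has the same depth and widths as the given network.
\end{theorem}

\begin{theorem}
\label{thm:deep}
Consider a generic extremal network with $l \ge 3$ hidden layers.
Every network with the same widths and the same knots has the same hidden layers.
\end{theorem}

\begin{theorem}
\label{thm:two}
Consider a generic extremal network with $l = 2$ hidden layers.
List the weights of the first-layer neurons in the order of their knots.
Let $\kappa$ be the length of the initial run of negative weights plus the length of the final run of positive weights.
Then the networks with the same widths and the same knots have exactly $(n_2!)^\kappa$ different choices of hidden layers.
\end{theorem}

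The proofs use algebraic relations among the knots in place of intersections of zero sets.
The first step, in which a count of transcendence degrees forces the competitor to be generic as well, is borrowed from rigidity theory.
There, \citet{Gortler19} solved an analogous problem of recovering a point configuration from unlabeled distances.

Section~\ref{sec:overview} describes the structure of extremal networks.
Section~\ref{sec:widths} proves Theorem~\ref{thm:widths}.
Section~\ref{sec:weights} proves Theorems~\ref{thm:deep} and~\ref{thm:two}, followed by corollaries on recovery from few knots and from the function.
Examples are worked out in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Brief overview of extremal networks}
\label{sec:overview}

We fix notation in Section~\ref{sec:description} and examine the case of equality in~\eqref{eq:bound} in Section~\ref{sec:roots}.
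Section~\ref{sec:directions} then derives a linear relation among slopes, from which the relations among knots arise.

\subsection{Description of networks and their symmetries}
\label{sec:description}

\begin{definition}
Let $\sigma(x) := \max(0,x)$, $n_0 := 1$, and $n_{l+1} := p$.
A \emph{network} consists of weights $W_i \in \R^{n_i \times n_{i-1}}$ and biases $\bb_i \in \R^{n_i}$ for $i = 1, \dots, l+1$.
Starting from $\bv_0(x) := x$, it computes
\[
\bz_i := W_i \bv_{i-1} + \bb_i, \qquad \bv_i := \sigma(\bz_i),
\]
with components $z_{ik}$ and $v_{ik}$.
Layers $1, \dots, l$ are \emph{hidden}, and the output is $\bz_{l+1}$.
A \emph{knot} is a point at which the slope of the output changes.
\end{definition}

To \emph{rescale} a hidden neuron is to multiply its incoming weights and bias by some $\lambda > 0$, and to divide its outgoing weights by $\lambda$.
Neither rescaling nor reordering the neurons of a hidden layer changes the output.
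To \emph{reverse} a neuron is to negate its incoming weights and bias.
Reversal in layer $l$ is the sign change allowed in the introduction.
It changes the output, but it does not move the zeros of any hidden $z_{ik}$.
Whenever two networks are compared, a tilde marks the second.

\subsection{Pieces, roots, and saturation}
\label{sec:roots}

We begin with the fact that a spline with a root on every piece is fixed by its roots.
The formula appears in Lemma~3.10 of \citet{Plonka22}.

\begin{lemma}
\label{lem:spline}
Let $r_0 < t_1 < r_1 < \dots < t_m < r_m$.
Up to a constant factor, exactly one nonzero continuous function is affine on each component of $\R \setminus \{t_1, \dots, t_m\}$ and vanishes at every $r_j$.
Its successive slopes $\mu_0, \dots, \mu_m$ satisfy
\begin{equation}
\label{eq:ratio}
\frac{\mu_j}{\mu_{j-1}} = \frac{t_j - r_{j-1}}{t_j - r_j} < 0.
\end{equation}
\end{lemma}

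\begin{proof}
On the component containing $r_j$, the function is $\mu_j (x - r_j)$.
Continuity at $t_j$ is the equation $\mu_j (t_j - r_j) = \mu_{j-1} (t_j - r_{j-1})$.
\end{proof}

\begin{definition}
Set $X_0 := \emptyset$, and call the components of $\R \setminus X_i$ the \emph{$i$-pieces}.
For $i = 1, \dots, l$, a \emph{root} of neuron $k$ in layer $i$ is a point of an $(i-1)$-piece at which $z_{ik}$ changes sign.
The set $X_i$ consists of $X_{i-1}$ and the roots of layer $i$.
A network is \emph{saturated} if, for each $i \le l$, every neuron of layer $i$ has a root in every $(i-1)$-piece, and these roots are all distinct.
\end{definition}

By induction, $\bv_i$ and $\bz_{i+1}$ are affine on each $i$-piece.
In particular, all knots lie in $X_l$.
Saturation does not involve the output layer, and it is inherited by the first $i$ hidden layers.

\begin{lemma}
\label{lem:saturated}
Extremal networks are saturated, have knot set $X_l$, and form an open set.
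In a saturated network,
\begin{enumerate}
\item[(a)] $X_{i-1}$ consists of every $(n_i+1)$th point of $X_i$, for $1 \le i \le l$;
\item[(b)] the functions $1, v_{i1}, \dots, v_{in_i}$ are linearly independent, for $0 \le i \le l$;
\item[(c)] all hidden weights are nonzero, so that the size is~\eqref{eq:size}.
\end{enumerate}
\end{lemma}

\begin{proof}
Each neuron of layer $i$ has at most one root in each $(i-1)$-piece, so the layer multiplies the number of pieces by at most $n_i+1$.
Equality in~\eqref{eq:bound} forces equality in every layer, which is saturation, and it forces every point of $X_l$ to be a knot.
Under a small change of the parameters, the roots of each successive layer move continuously and keep their order.
The slopes of the output also vary continuously, so the network remains extremal.

Part (a) is immediate.
At a root $r$ of neuron $k$ in layer $i$, the slope of $v_{ik}$ jumps by $|z_{ik}'(r)| \ne 0$, while the other components of $\bv_i$ are affine near $r$.
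This gives (b), the case $i=0$ being trivial.
If $\ba_k$ is column $k$ of $W_{i+1}$, it also gives
\begin{equation}
\label{eq:jump}
\bz_{i+1}'(r+) - \bz_{i+1}'(r-) = |z_{ik}'(r)| \, \ba_k.
\end{equation}
For $i < l$, every component of the left side is nonzero by~\eqref{eq:ratio}.
Since the neurons of the first layer have roots, (c) follows.
\end{proof}

Given the widths, part (a) tells us which layer created each knot.
It does not tell us which roots in different pieces belong to the same neuron.
Finding this matching is the main difficulty.

\subsection{Forward-facing units and the relation among slopes}
\label{sec:directions}

The \emph{direction} of an $i$-piece is the constant value of $\bv_i'$ on it.
In a saturated network with $i < l$, all directions are nonzero, because the neurons of layer $i+1$ change sign on every $i$-piece.

Fix an $(i-1)$-piece $I$ of a saturated network, and set $m := n_i$.
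Number the neurons of layer $i$ so that their roots in $I$ are $t_1 < \dots < t_m$.
These cut $I$ into $i$-pieces $I_0, \dots, I_m$, with directions $\bu_0, \dots, \bu_m$.
Let $s_k$ be the slope of $z_{ik}$ on $I$.
Following \citet{Chen16}, we say that neuron $k$ faces \emph{forward} on $I$ if $s_k > 0$, and \emph{backward} otherwise.
Set $\beta_k := 0$ in the first case and $\beta_k := 1$ in the second.
With $\beta_0 := 1$ and $\beta_{m+1} := 0$, define
\[
c_j := \beta_j - \beta_{j+1}, \qquad j = 0, \dots, m.
\]
These coefficients sum to one.
Let $\alpha$ and $\omega$ be the first and last indices with $c_j \ne 0$.
Thus $\alpha$ is the length of the initial run of backward-facing neurons, and $m - \omega$ is the length of the final run of forward-facing neurons.

\begin{lemma}
\label{lem:relation}
The directions $\bu_0, \dots, \bu_m$ span $\R^m$.
Up to a factor, their only linear relation is
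\begin{equation}
\label{eq:relation}
\sum_{j=\alpha}^{\omega} c_j \bu_j = 0.
\end{equation}
If $i < l$, then $\alpha < \omega$, and the roots $r_j \in I_j$ of any one neuron in layer $i+1$ satisfy
\begin{equation}
\label{eq:dependent}
r_\omega \in \Q(t_1, \dots, t_\omega, r_\alpha, \dots, r_{\omega-1}).
\end{equation}
\end{lemma}

\begin{proof}
With $\be_k$ the standard basis vectors, we have $\bu_k - \bu_{k-1} = |s_k| \be_k$ and $\bu_0 = -\sum_{k=1}^m \beta_k |s_k| \be_k$.
The first identity shows that the $m+1$ directions span $\R^m$, and substituting it into the second gives~\eqref{eq:relation}.

If $i < l$, the directions are nonzero, so $\alpha < \omega$.
A neuron of layer $i+1$ with weights $\bw$ has slopes $\mu_j = \bw \cdot \bu_j$, and hence $\sum_j c_j \mu_j = 0$.
By~\eqref{eq:ratio}, the ratios $\mu_j / \mu_\alpha$ with $\alpha \le j < \omega$ lie in the field in~\eqref{eq:dependent}.
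Therefore $\mu_\omega / \mu_\alpha$ lies there too, and so does $r_\omega = t_\omega - (t_\omega - r_{\omega-1}) \mu_{\omega-1} / \mu_\omega$.
\end{proof}

\section{Recovery of the depth and widths}
\label{sec:widths}

We first count the algebraically independent knots in Lemma~\ref{lem:degree}.
Lemma~\ref{lem:independent} then identifies particular independent sets, and Lemma~\ref{lem:run} uses them to read off the width of the last hidden layer.
We say that the hidden layers are generic if their parameters are algebraically independent over $\Q$.
The transcendence degree over $\Q$ is written $\trdeg$.

A saturated network is \emph{normalized} if each hidden $z_{ik}$ has slope $\pm 1$ on the leftmost $(i-1)$-piece.
This can always be arranged by rescaling.
The \emph{type} of the network records these signs and, for each $j$, the neuron whose root is the $j$th point of $X_l$.

\begin{lemma}
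\label{lem:degree}
\leavevmode
\begin{enumerate}
\item[(a)] In any network, $\trdeg \Q(X_l)$ is at most the size.
\item[(b)] The hidden parameters of a normalized saturated network are determined by $X_l$ and the type.
Those of the first $i$ layers generate the field $\Q(X_i)$.
\item[(c)] A saturated network of size $d$ can be rescaled to have generic hidden layers if and only if $\trdeg \Q(X_l) = d$.
\end{enumerate}
\end{lemma}

\begin{proof}
On an $(i-1)$-piece, write $\bv_{i-1}(x) = \bu x + \bg$.
The entries of $\bu$ and $\bg$ are integer polynomials in the parameters of the first $i-1$ layers.
A root of a neuron with parameters $(\bw, b)$ in this piece is
\begin{equation}
\label{eq:root}
r = -\frac{\bw \cdot \bg + b}{\bw \cdot \bu}.
\end{equation}
Thus $X_i$ lies in the field generated by the first $i$ layers.

For (a), modify the hidden layers in order.
If all incoming weights of a neuron vanish, absorb its constant output into the next biases and set its own bias to zero.
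Otherwise, rescale it so that one incoming weight is $\pm 1$.
These changes preserve $X_l$.
Afterwards, each hidden neuron has no more irrational parameters than it has nonzero incoming weights.

For (b), Lemma~\ref{lem:spline} determines each $z_{ik}$ from $X_i$ and the type, with slopes and intercepts in $\Q(X_i)$.
The identity $z_{ik} = \bw \cdot \bv_{i-1} + b$ is then a linear system for $(\bw, b)$ over $\Q(X_i)$.
Its solution is unique by Lemma~\ref{lem:saturated}(b), and so lies in that field.

For (c), let $\nu := n_1 + \dots + n_l$, so that there are $d + \nu$ hidden parameters.
Rescale the normalized network by $\nu$ factors $\lambda_{ik} > 0$.
Since $\pm\lambda_{ik}$ is then a slope of $z_{ik}$, the new hidden parameters generate exactly the field $\Q(X_l, \{\lambda_{ik}\})$.
If they are algebraically independent, then $\trdeg \Q(X_l) \ge d$, and equality holds by (a).
Conversely, if $\trdeg \Q(X_l) = d$, choose the factors algebraically independent over $\Q(X_l)$.
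The $d+\nu$ parameters then generate a field of transcendence degree $d+\nu$.
\end{proof}

\begin{remark}
There are finitely many types for given widths.
By part (b), the knots of \emph{every} extremal network therefore leave only finitely many possibilities for hidden layers of those widths.
\end{remark}

\begin{lemma}
\label{lem:independent}
Consider a saturated network with generic hidden layers.
\begin{enumerate}
\item[(a)] Any set of roots belonging to pairwise distinct neurons is algebraically independent over $\Q$.
\item[(b)] Let $2 \le i \le l$, and let $F$ be the field generated by the first $i-1$ layers.
If some $(i-1)$-pieces have linearly independent directions, then all the roots of layer $i$ in those pieces are algebraically independent over $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), order the roots by layer.
By~\eqref{eq:root}, each is a nonconstant affine function of a bias that does not occur in the preceding ones.

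For (b), regard the roots as rational functions over $F$ of the parameters of layer $i$.
We use the Jacobian criterion: in characteristic zero, rational functions with linearly independent gradients are algebraically independent.
Different neurons involve disjoint sets of variables, so it suffices to treat one neuron.
For its root $r_j$ in a piece with direction $\bu_j$, equation~\eqref{eq:root} gives
\[
\nabla_{\bw} r_j = \frac{b}{(\bw \cdot \bu_j)^2} \, \bu_j + (\text{terms not involving } b).
\]
Choose a nonzero maximal minor of the vectors $\bu_j$.
The corresponding minor of the gradients is a polynomial in $b$ with a nonzero leading coefficient.
\end{proof}

Call a point of $X_l$ \emph{dependent} if it is algebraic over the field generated by the points of $X_l$ to its left.
This notion refers only to the set $X_l$.

\begin{lemma}
\label{lem:run}
Consider a saturated network with generic hidden layers.
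If $l = 1$, no point of $X_l$ is dependent.
If $l \ge 2$, dependent points exist, and their first maximal run of consecutive points has length $n_l$.
\end{lemma}

\begin{proof}
The case $l = 1$ is Lemma~\ref{lem:independent}(a).
For $l \ge 2$, use the notation of Section~\ref{sec:directions} with $i = l-1$ and with $I$ the leftmost $(l-2)$-piece.
If $l \ge 3$, let $t_{m+1}$ be the right endpoint of $I$, which is a root of layer $l-2$.
From left to right, $X_l$ begins with the $n_l$ roots in $I_0$, then $t_1$, then the $n_l$ roots in $I_1$, then $t_2$, and so on.

The points $t_k$ are algebraically independent by Lemma~\ref{lem:independent}(a), and they lie in the field $F$ generated by the first $l-1$ layers.
Since $c_\omega \ne 0$, the directions $\bu_0, \dots, \bu_{\omega-1}$ are linearly independent.
By Lemma~\ref{lem:independent}(b), the roots in $I_0, \dots, I_{\omega-1}$ are algebraically independent over $F$.
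These roots and all the $t_k$ are thus jointly independent over $\Q$, and no point up to $t_\omega$ is dependent.

By~\eqref{eq:dependent}, the $n_l$ roots in $I_\omega$ lie in the field generated by the points up to $t_\omega$.
They are dependent, and they do not enlarge that field.
Hence the next point $t_{\omega+1}$, if there is one, is not dependent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:widths}]
By Lemma~\ref{lem:degree}(c), $\trdeg \Q(X) = d$.
The lower bound on the size follows from Lemma~\ref{lem:degree}(a).

Now let a second extremal network have size $d$ and knot set $X$.
By Lemma~\ref{lem:degree}(c), we may rescale it to have generic hidden layers, so Lemma~\ref{lem:run} applies to both networks.
If $X$ has no dependent point, both have a single hidden layer of width $|X|$.
Otherwise, both have at least two hidden layers, and their last hidden layers have the same width.
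Delete these layers.
What remains is a pair of saturated networks with generic hidden layers, which have the same set of roots by Lemma~\ref{lem:saturated}(a).
Repeating the argument shows that the depths and all widths agree.
\end{proof}

\begin{remark}
The restriction on the size is necessary.
Every nonempty finite set is the knot set of an extremal network with one hidden layer.
\end{remark}

\section{Recovery of the weights and biases}
\label{sec:weights}

We now solve the matching problem.
Lemma~\ref{lem:rank} shows that the root sets of different neurons in a layer are algebraically unrelated.
Lemmas~\ref{lem:split} and~\ref{lem:match} show that, from the third layer on, the roots of a single neuron cannot be separated into unrelated parts.
This identifies the last hidden layer, and Lemma~\ref{lem:descent} works backward from there.

For a set $R$ of roots of layer $i$, let $\rk R$ be the transcendence degree of $\Q(X_{i-1}, R)$ over $\Q(X_{i-1})$.
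This rank depends only on the sets $R$ and $X_{i-1}$.

\begin{lemma}
\label{lem:rank}
Consider a saturated network with generic hidden layers.
Let $2 \le i \le l$, and let $R_k$ be the set of roots of neuron $k$ in layer $i$.
Then $\rk R_k = n_{i-1}$, and every set $R$ of roots of layer $i$ satisfies
\begin{equation}
\label{eq:additive}
\rk R = \sum_{k=1}^{n_i} \rk (R \cap R_k).
\end{equation}
\end{lemma}

\begin{proof}
After normalization, the parameters of the first $i-1$ layers lie in $\Q(X_{i-1})$.
The roots~\eqref{eq:root} of neuron $k$ depend only on those parameters and on the ratios of its own $n_{i-1}+1$ parameters.
Thus $\rk R_k \le n_{i-1}$.
On the other hand, Lemmas~\ref{lem:relation} and~\ref{lem:independent}(b) show that $\bigcup_k R_k$ has rank at least $n_i n_{i-1}$.
Equality must hold throughout.

For each $k$, choose a maximal independent subset of $R \cap R_k$, and extend it to a maximal independent subset of $R_k$.
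The union of the extended sets has $n_i n_{i-1}$ elements and rank $n_i n_{i-1}$, so it is independent.
This proves~\eqref{eq:additive}.
\end{proof}

The next lemma is where the third hidden layer is needed.

\begin{lemma}
\label{lem:split}
Consider a saturated network with generic hidden layers, and let $3 \le i \le l$.
Let $I$ and $I^*$ be the two leftmost $(i-2)$-pieces.
There is no decomposition $\R^{n_{i-1}} = V_1 \oplus V_2$ into nonzero subspaces such that every $(i-1)$-piece in $I \cup I^*$ has its direction in $V_1$ or in $V_2$.
\end{lemma}

\begin{proof}
The pieces $I$ and $I^*$ meet at a root of a neuron in layer $i-2$.
Their directions are nonzero, and exactly one of them vanishes in the coordinate of that neuron.
These two directions are therefore linearly independent.
Let $s_k$ and $s_k^*$ be the slopes of $z_{i-1,k}$ on $I$ and $I^*$.
For $h \ne k$, the determinant $s_h s_k^* - s_k s_h^*$ is then a nonzero polynomial in the weights of neurons $h$ and $k$, with coefficients from the earlier layers.
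By genericity,
\begin{equation}
\label{eq:unequal}
s_h / s_k \ne s_h^* / s_k^* \qquad \text{for all } h \ne k.
\end{equation}

Suppose that the decomposition exists.
The directions of the $(i-1)$-pieces in $I$ span $\R^{n_{i-1}}$, so both subspaces occur among them.
Hence some neuron $k$ of layer $i-1$ has a root in $I$ with a direction in $V_1$ on one side and a direction in $V_2$ on the other.
Let $\bu$ be the direction on the side where the neuron is inactive.
The direction on the other side is $\bu + s_k \be_k$.
The two components of $\be_k$ in $V_1 \oplus V_2$ are thus, in some order,
\begin{equation}
\label{eq:components}
-\bu / s_k \qquad \text{and} \qquad \be_k + \bu / s_k.
\end{equation}
Both are nonzero, so $\be_k$ lies in neither subspace.

Let $\bu^*$ and $\bu^* + s_k^* \be_k$ be the corresponding directions at the root of neuron $k$ in $I^*$.
They cannot lie in the same subspace, since it would contain $\be_k$.
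Hence~\eqref{eq:components} also holds with $\bu^*$ and $s_k^*$.
Exactly one component of $\be_k$ has zero as its $k$th coordinate, so $\bu / s_k = \bu^* / s_k^*$.
Take a coordinate $h \ne k$ in which this vector is nonzero.
Neuron $h$ is active on both of the pieces concerned, so $s_h / s_k = s_h^* / s_k^*$.
This contradicts~\eqref{eq:unequal}.
\end{proof}

\begin{lemma}
\label{lem:match}
Let $3 \le i \le l$.
Consider two saturated networks with the same widths and the same $X_{i-1}$, each of which can be rescaled to have generic hidden layers.
Let $J$ be either $\R$ or the interval formed by the two leftmost $(i-2)$-pieces and their common endpoint.
Suppose that layer $i$ has the same set of roots in $J$ in both networks.
Then, after reordering, each $\tilde z_{ik}$ is a nonzero multiple of $z_{ik}$ on $J$.
\end{lemma}

\begin{proof}
Rescale both networks to have generic hidden layers.
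Let $R$ be the set of roots in $J$ of one neuron in layer $i$ of the first network.
Suppose that a neuron of the second network owns a nonempty proper subset $A_1$ of $R$ and no other point of $R$.
Set $A_2 := R \setminus A_1$.
Equation~\eqref{eq:additive} for the second network gives $\rk R = \rk A_1 + \rk A_2$.

In the first network, let $V_1$ and $V_2$ be spanned by the directions of the $(i-1)$-pieces that meet $A_1$ and $A_2$, respectively.
Both are nonzero, and $V_1 + V_2 = \R^{n_{i-1}}$ by Lemma~\ref{lem:relation}.
Lemmas~\ref{lem:independent}(b) and~\ref{lem:rank} give
\[
\dim V_1 + \dim V_2 \le \rk A_1 + \rk A_2 = \rk R \le n_{i-1}.
\]
The sum is therefore direct, contrary to Lemma~\ref{lem:split}.

Thus $R$ belongs to a single neuron of the second network.
Every neuron has one root per piece, so the two networks partition the roots in $J$ in the same way.
Lemma~\ref{lem:spline} completes the proof.
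\end{proof}

\begin{lemma}
\label{lem:descent}
Let $0 \le i \le l$.
Suppose that two saturated networks of the same widths have the same set $X_i$ and the same function $\bz_{i+1}$.
Suppose also that the parameters in layers $1, \dots, i+1$ of the first network are algebraically independent.
Then, after rescaling and reordering layers $1, \dots, i$ of the second network, the parameters agree in layers $1, \dots, i+1$.
\end{lemma}

\begin{proof}
We use induction on $i$, the case $i = 0$ being clear.
Let $F$ be the field generated by the first $i$ layers of the first network.
The entries of the columns $\ba_k$ of $W_{i+1}$ are algebraically independent over $F$.

Let $t \in X_{i-1}$, and let $r$ be the root of neuron $k$ of layer $i$ in one of the two $(i-1)$-pieces adjacent to $t$.
By~\eqref{eq:jump},
\begin{equation}
\label{eq:label}
|t - r| \left( \bz_{i+1}'(r+) - \bz_{i+1}'(r-) \right) = |z_{ik}(t)| \, \ba_k.
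\end{equation}
The left side is the same in both networks.
In the first network, the right side takes different values for different $k$, because each $z_{ik}(t)$ is a nonzero element of $F$.
If two roots on opposite sides of $t$ belong to one neuron of the second network, they give equal values in~\eqref{eq:label}, and so belong to one neuron of the first.
The two networks therefore partition the roots of layer $i$ in the same way.
By Lemma~\ref{lem:spline}, we can reorder and rescale so that $\tilde z_{ik} = \pm z_{ik}$ for all $k$.

It remains to fix the signs, and this step uses only the leftmost $(i-1)$-piece.
Equation~\eqref{eq:jump} gives $\tilde\ba_k = \ba_k$.
Let $S$ be the set of $k$ with $\tilde z_{ik} = -z_{ik}$.
Since $\sigma(z) - \sigma(-z) = z$,
\begin{equation}
\label{eq:signs}
0 = \bz_{i+1} - \tilde\bz_{i+1} = \sum_{k \in S} z_{ik} \ba_k + \bb_{i+1} - \tilde\bb_{i+1}.
\end{equation}
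If $S$ were nonempty, differentiation would give a nontrivial linear relation among the $\ba_k$ over $F$.
Hence $S = \emptyset$, $\tilde\bb_{i+1} = \bb_{i+1}$, and $\tilde\bz_i = \bz_i$.
The induction hypothesis now applies.
\end{proof}

We can now assemble the proofs of the two remaining theorems.

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
The second network has the same widths and the same number of knots as the first, so it is extremal.
By Lemma~\ref{lem:saturated}, both are saturated and share all the sets $X_i$.
By Lemma~\ref{lem:degree}(c), the second can be rescaled to have generic hidden layers.
Apply Lemma~\ref{lem:match} with $i = l$ and $J = \R$.
After reordering, rescaling, and reversing neurons in layer $l$, we have $\tilde\bz_l = \bz_l$.
Lemma~\ref{lem:descent} with $i = l-1$ then identifies all the hidden parameters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
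Use the notation of Section~\ref{sec:directions} with $i = 1$ and $I = \R$, so that $\kappa = \alpha + m - \omega$.
A \emph{circuit} is a minimal set of second-layer roots that is algebraically dependent over $K := \Q(X_1)$.
By Lemma~\ref{lem:rank}, each circuit belongs to a single neuron.
The roots $r_0, \dots, r_m$ of one neuron have rank $m$, so they contain exactly one circuit.
It contains $r_j$ precisely when the other $m$ roots have rank $m$.

We claim that this circuit is $\{r_\alpha, \dots, r_\omega\}$.
It is contained in this set by~\eqref{eq:dependent}.
If $c_j \ne 0$, the directions other than $\bu_j$ are linearly independent, so $r_j$ is in the circuit by Lemma~\ref{lem:independent}(b).
Now let $\alpha < j < \omega$ and $c_j = 0$, and let $E$ be the field generated over $K$ by the roots other than $r_j$.
Write $\bw$ for the weights of the neuron and $\mu_h$ for its slopes.
By~\eqref{eq:ratio}, $E$ contains the ratios among $\mu_0, \dots, \mu_{j-1}$ and the ratios among $\mu_{j+1}, \dots, \mu_m$.
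Moreover,
\[
-\sum_{h > j} c_h \mu_h = \sum_{h < j} c_h \mu_h = \bw \cdot \sum_{h<j} c_h \bu_h \ne 0,
\]
because the last sum is nonzero by Lemma~\ref{lem:relation} and $\bw$ is generic.
Hence $\mu_{j+1} / \mu_{j-1} \in E$.
Two applications of~\eqref{eq:ratio} now give $(t_{j+1} - r_j)/(t_j - r_j) \in E$, and so $r_j \in E$.
The claim follows.

A second network with the same widths and knots is extremal, and it can be rescaled to have generic hidden layers.
It has the same circuits.
Thus it has the same $\alpha$ and $\omega$, and each of its second-layer neurons shares the roots $r_\alpha, \dots, r_\omega$ with a neuron of the first network.
The slopes of these two neurons on $I_\alpha, \dots, I_\omega$ are proportional, so $\bw \cdot \sum_j \tilde c_j \bu_j = 0$.
Since $\bw$ is generic, $\sum_j \tilde c_j \bu_j = 0$.
By Lemma~\ref{lem:relation}, $(\tilde c_j)$ is a multiple of $(c_j)$, and both sum to one.
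They are equal, so the first-layer neurons face the same way in both networks, and the first layers agree up to rescaling.
By Lemma~\ref{lem:spline}, the only remaining freedom is to assign the roots in each of the $\kappa$ other pieces to the $n_2$ neurons.
There are $(n_2!)^\kappa$ assignments.

Conversely, fix an assignment, and let Lemma~\ref{lem:spline} supply a spline for each neuron.
Its slopes on $I_\alpha, \dots, I_\omega$ are proportional to the original ones, so $\sum_j c_j \mu_j = 0$.
The splines on $X_1$ with this property form a space of dimension $m+1$.
This space contains the independent functions $1, v_{11}, \dots, v_{1m}$, and so equals their span.
Each new spline is therefore the input of a second-layer neuron.

Since $n_2 \ge 2$, we can give two of these splines opposite signs at $t_1$, and hence at every $t_k$.
Then $\bv_2$ changes slope at every point of $X_2$, and almost every output layer retains all these points as knots.
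Different assignments partition the roots differently, so they give different hidden layers.
\end{proof}

Although the number of knots is exponential in the depth, few of them are needed.

\begin{corollary}
\label{cor:few}
For $l \ge 3$, there is a set of
\[
(n_1+1)(n_2+1)(n_3+1) - 1 + 2 \sum_{i=4}^l n_i (n_{i-1}+1)
\]
indices, depending only on the widths, with the following property.
Suppose that two extremal networks have these widths, that the first is generic, and that their $j$th knots agree for each $j$ in the set.
Then they have the same hidden layers.
\end{corollary}

\begin{proof}
Take the points of $X_3$ and, for each $i \ge 4$, the roots of layer $i$ in the two leftmost $(i-2)$-pieces.
Their indices depend only on the widths, by Lemma~\ref{lem:saturated}(a).
By Lemmas~\ref{lem:relation} and~\ref{lem:independent}, the chosen roots of layer $i$ include $n_{i-1} n_i$ that are independent over the earlier layers.
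The chosen points thus have transcendence degree $d$, and the second network can be rescaled to have generic hidden layers.

We show by induction on $i \ge 3$ that, after rescaling and reordering, the layers before $i$ agree and $\tilde z_{ik} = \pm z_{ik}$ for all $k$.
For $i = 3$, apply the proof of Theorem~\ref{thm:deep} to the first three layers.
If the claim holds for $i-1$, the networks share $X_{i-1}$.
Lemma~\ref{lem:match} then lets us arrange that $\tilde z_{ik} = \varepsilon_k z_{ik}$ on the two leftmost $(i-2)$-pieces, with $\varepsilon_k = \pm 1$.
Apply the argument at~\eqref{eq:signs} to the functions $z_{ik}$ and $\varepsilon_k \tilde z_{ik}$.
It shows that no neuron of layer $i-1$ is reversed, and that these functions have the same weights and biases.
\end{proof}

If the function is known, the remaining ambiguities disappear, including those of Theorem~\ref{thm:two}.

\begin{corollary}
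\label{cor:function}
Fix any depth and widths for which~\eqref{eq:bound} is attained, and any $p \ge 1$.
There is a nonempty open set of networks, of full measure among the extremal ones, each of which is determined by its output function up to rescaling and reordering, among all networks of those widths.
For $l \ge 3$, the conclusion of Theorem~\ref{thm:deep} also holds on such a set.
\end{corollary}

\begin{proof}
A network with the same widths and output as an extremal network is extremal, with the same $X_l$.
For generic extremal networks, the first conclusion is thus Lemma~\ref{lem:descent} with $i = l$.
Extremality and both conclusions are first-order statements about the parameters over the ordered field $\R$.
By the Tarski--Seidenberg theorem, the extremal networks for which a conclusion fails form a semialgebraic set.
This set contains no generic point, so it has no interior and lies in the zero set of a nonzero polynomial.
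Remove that zero set from the open set of extremal networks.
\end{proof}

\begin{remark}
Exceptional networks do exist at every depth $l \ge 2$.
Consider the sawtooth construction of \citet{Chen16}, with $n_i \ge 5$ for some $i < l$.
Neurons 4 and 5 of layer $i$ have opposite outgoing weights, and their inputs differ by a constant.
By~\eqref{eq:signs}, reversing both and adjusting the next biases leaves the output unchanged.
\end{remark}

\section{Examples of recovery and ambiguity}
\label{sec:example}

We first illustrate the ambiguity in Theorem~\ref{thm:two}, with $n_1 = 4$ and $n_2 = 2$.
The sawtooth wave
\[
g(x) := 3\sigma(x) - 2\sigma(x-1) + 2\sigma(2-x) - 2\sigma(x-3) - 4
\]
has slopes $-2, 1, -1, 1, -1$, and it takes the values $0, 1, 0, 1$ at $x = 0, 1, 2, 3$.
Set $z_{21} := 3g - 1$ and $z_{22} := 2 - 3g$.
Their roots are, respectively,
\[
-\tfrac16,\ \tfrac13,\ \tfrac53,\ \tfrac73,\ \tfrac{11}3
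\qquad \text{and} \qquad
-\tfrac13,\ \tfrac23,\ \tfrac43,\ \tfrac83,\ \tfrac{10}3.
\]
The output $\sigma(z_{21}) + \sigma(z_{22})$ has the maximal 14 knots.
Here $\kappa = 1$, since the slope relation $\mu_0 - \mu_2 + \mu_3 = 0$ does not involve the last piece.
Accordingly, the neurons
\[
\tilde z_{21} := z_{21} - 3\sigma(x-3), \qquad \tilde z_{22} := z_{22} - \tfrac32 \sigma(x-3)
\]
exchange the roots $10/3$ and $11/3$.
They give different hidden layers with the same 14 knots.

Next, take the example in Section~5 of \citet{Chen16}, which has widths $6, 3, 2$ and 83 knots.
Perturb it slightly so that it is generic.
Its size is 30, and by Theorem~\ref{thm:widths}, no smaller network has these knots.
On the leftmost $1$-piece, the second-layer neurons face forward, backward, and backward, so $\omega = 3$.
The first run of dependent knots thus consists of the 10th and 11th, which reveals $n_3 = 2$.
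Keeping every third knot leaves 27 points.
Among these, the first dependent run consists of the 13th, 14th, and 15th, which reveals $n_2 = 3$.
Keeping every fourth of those leaves six independent points, so $n_1 = 6$ and $l = 3$.

Only the third neuron of the first layer faces backward, so $\kappa = 3$.
The 27 points of $X_2$ are therefore consistent with $(3!)^3 = 216$ choices of the first two layers.
By Theorem~\ref{thm:deep}, the 56 roots of the third layer rule out all but one of them.

In deeper networks, most knots are redundant.
With ten hidden layers of width ten, an extremal network has size 910 and about $2.6 \times 10^{10}$ knots.
Corollary~\ref{cor:few} uses 2870 of them.

\section{Conclusion}
\label{sec:conclusion}

A network can meet the upper bound on knots only if every neuron changes sign on every piece of the preceding layers.
We have found that this requirement makes the knots a nearly complete record of the network.
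For $l \ge 3$, a generic extremal network has the smallest size of any network with its knots, and every extremal network of that size with those knots has the same hidden layers.
For $l = 2$, the same holds exactly when the two outermost first-layer neurons face inward.

Several questions remain.
We have not excluded a competitor of the same size that has different widths and does not meet its own upper bound.
Nor do the results cover the narrow architectures for which~\eqref{eq:bound} is unattainable, since the position of a knot in the list then need not reveal its layer.
Finally, the proofs assume exact knot locations and do not provide an efficient way to match the roots.
It would be useful to know the cost of finding this matching, and the precision that it requires.

\end{document}
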